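# Simultaneous recovery of multiple Gaussian sequences: a sharp threshold and the exact cost of adaptation

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose that $n$ random sequences with common, unknown and unordered variances are observed at noise level $m^{-1/2}$. Koudstaal and Yao showed that pooled Stein estimation asymptotically matches the conditional risks of the linear oracle for all sequences, almost surely, when $n$ grows polynomially in $m$. We show that such adaptation is possible if and only if $n/\log m\to\infty$. Above this threshold, a tuning-free leave-one-out rule matches the oracle uniformly over all values of the effects, with no upper limit on $n$ and no condition on correlation. For independent effects we find the leading term of the excess risk, including its constant, below, at and in a polynomial range above the threshold, and prove that no estimator improves on it. It follows that pooling is necessary, which had been left open.

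*Keywords*: Conditional oracle inequality; Empirical Bayes; Functional data; Phase transition; Simultaneous recovery

## 1. Introduction

Gaussian sequence models describe non-parametric estimation after projection on an orthonormal basis (Johnstone, 2015). To treat a sample of curves in the same way, Koudstaal and Yao (2018) studied the multiple sequence model

$$Y_{ik}=\theta_{ik}+\sigma m^{-1/2}z_{ik},\qquad k\in\mathbb N,\quad i=1,\dots,n.\tag{1}$$

Here the $z_{ik}$ are independent $N(0,1)$, and the effects $\boldsymbol\theta_i=(\theta_{ik})_k$ are independent copies of a random sequence with $\theta_{ik}\sim N(0,\lambda_k)$, independent of the noise. For some $\alpha>0$ the variances obey

$$\lambda_{(k)}\asymp k^{-(2\alpha+1)}\quad(k\le m),\qquad \lambda_k\asymp k^{-(2\alpha+1)}\quad(k>m),\tag{2}$$

where $\lambda_{(1)}\ge\dots\ge\lambda_{(m)}$ are the first $m$ variances after sorting. The positions of the large variances are thus unknown.

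Let $\mathcal R_i(\hat{\boldsymbol\theta}_i)$ be the $l_2$-risk of an estimator given $\boldsymbol\theta_i$, and let $\mathcal R_i^*$ be that of the linear oracle which knows the variances. The main result of Koudstaal and Yao (2018), their theorem 2, is that a pooled Stein estimator satisfies

$$\max_{i\le n}\mathcal R_i(\hat{\boldsymbol\theta}_i)/\mathcal R_i^*=1+o_{a.s.}(1),\tag{3}$$

provided that the co-ordinates are independent and $m^{\gamma_1}\lesssim n\lesssim m^{\gamma_2}$ with $\gamma_1>0$. Their theorem 7 allows weak correlation. They left open whether pooling is necessary.

Related work on multitask learning concerns the total risk or the common support. Lounici *et al.* (2011) showed that the logarithmic price of an unknown support disappears from the order of the total risk once the number of tasks is logarithmic in the dimension. See Kolar *et al.* (2011) and Butucea *et al.* (2023) for support recovery, and Balasubramanian *et al.* (2013) for a random-effects formulation. Horiguchi *et al.* (2023) obtained minimax rates for individual curves with ordered variances. For a single sparse sequence, exact minimax constants are given by Donoho and Johnstone (1994) and Abramovich *et al.* (2006). These results do not determine when the ratio in expression (3) can tend to 1, or how fast.

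This paper answers both questions. First, $n/\log m\to\infty$ is necessary and sufficient for adaptation. Under this condition our estimator satisfies expression (3) uniformly over all $\boldsymbol\theta_i\in l_2$, for any dependence between co-ordinates.

Second, we identify the best possible remainder. Put $p=1/(2\alpha+1)$. Suppose that the co-ordinates are independent, that the sorted variances follow a power law, and that $n\to\infty$ with $n\lesssim m^\gamma$ for some $\gamma<4\alpha$. Then the smallest attainable value of the left-hand side of expression (3) is $1+\{1+o(1)\}\Psi(t)$, where $t>0$ and

$$\Psi(t)=\frac{\sin(\pi p)}{\pi}\int_0^t\frac{y^{1-p}}{1+y}\,dy,\qquad t-\log(1+t)=\frac pn\log\frac{m^{4\alpha}}{n}.\tag{4}$$

The same estimator attains this value without knowing $\alpha$.

Section 2 introduces the estimator, its oracle inequality and the threshold. Section 3 gives the exact risks and their optimality, and Section 4 lists what remains open. All proofs are collected in Section 5.

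## 2. Multiple Gaussian sequences and leave-one-out Stein estimation

### 2.1. Setting and notation

Limits are taken as $m\to\infty$ with $n=n(m)$. We write $a\lesssim b$ for $a=O(b)$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\approx b$ for $a/b\to1$. As in the theorem quoted above, $\sigma$ is known. Risk ratios do not depend on scale, so from now on the data and effects are multiplied by $m^{1/2}/\sigma$. The noise then has variance 1, and we put

$$\tau_k=m\lambda_k/\sigma^2,\qquad v_k=1+\tau_k,\qquad h_k=1/v_k,\qquad w_k=1-h_k .$$

An estimator $\tilde{\boldsymbol\theta}_i$ is any $l_2$-valued measurable function of the data. Its conditional risk $\mathcal R_i(\tilde{\boldsymbol\theta}_i)$ is the expectation of $\|\tilde{\boldsymbol\theta}_i-\boldsymbol\theta_i\|^2$ over the noise and the other experiments, with $\boldsymbol\theta_i$ fixed. The oracle $\boldsymbol\theta_i^{o}=(w_kY_{ik})_k$ has conditional and average risks

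$$\mathcal R_i^*=\sum_k(h_k^2\theta_{ik}^2+w_k^2),\qquad \mathcal R=\sum_kw_k .$$

We speak of *independent effects* when the $\theta_{ik}$ are also independent across $k$. This is assumed only where stated. An *arrangement* is a permutation of the first $m$ variances. In lower bounds, estimators may depend on everything about the variances except their arrangement.

### 2.2. Stein weights with an estimated threshold

Let $\nu=n-1$ and $S_{ik}=\nu^{-1}\sum_{j\ne i}Y_{jk}^2$, so that $h_kS_{ik}$ has the law of $\chi^2_\nu/\nu$. Put $I(u)=u-\log(1+u)$. For $x>0$, let $T(x)>0$ solve $I\{T(x)\}=2x/\nu$. We call an index $k\le m$ *$x$-weak* if $w_k\le x/\{\nu T(x)\}$.

**Lemma 1.** Let $x>0$.

(a) Each of the events $h_kS_{ik}>1+T(x)$ and $h_kS_{ik}<e^{-T(x)}$ has probability at most $e^{-x}$.

(b) If $k$ is $x$-weak, then $\tau_k\le T(x)$ and
$$\mathbf P\{S_{ik}>1+T(x)\}\le e^{1-x}+\{\nu T(x)w_k\}^2e^{-x/2}.$$

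If $N$ columns carry detectable signal, the lemma suggests a level $x$ slightly above $\log(m/N)$, at which false selections are few compared with $N$. We estimate $N$ by a conservative count:

$$\hat N_i=\max\big[1,\ \#\{k\le m:S_{ik}>1+T(5\log m)\}\big],\qquad \hat L_i=\log(m/\hat N_i)+\sqrt{\log m}.$$

The proposed estimator is

$$\hat\theta_{ik}=\hat w_{ik}Y_{ik},\qquad \hat w_{ik}=\Big(1-\frac1{S_{ik}}\Big)\mathbf 1\{k\le m,\ S_{ik}>1+T(\hat L_i)\}.\tag{5}$$

All $n$ estimates are computed with $O(nm)$ operations and $n+1$ evaluations of $T$.

*Remark 1.* Koudstaal and Yao (2018), section 2.5, applied pooled weights to a new, independent sequence. Rule (5) treats every sequence of the sample in this way. It differs from their rule in selecting a column without shrinking it further, and in estimating the threshold. Adapting a threshold to sparsity is an idea that we take from Abramovich *et al.* (2006).

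### 2.3. Conditional risks for arbitrary effects

The first result needs no decay assumption. Write $\delta=(\log m/\nu)^{1/2}$ and $\tau_+=\sup_{k>m}\tau_k$.

**Theorem 1.** In model (1), let the variances be any summable sequence and allow any dependence across $k$. If $m\ge3$ and $\nu\ge\max(20,\log m)$, then, for every $i$ and every $\boldsymbol\theta_i\in l_2$,

$$\mathcal R_i(\hat{\boldsymbol\theta}_i)\le(1+C\delta+\tau_+)^2\,\mathcal R_i^*+\frac C\nu+C\sum_{k\le m}\min\Big(\frac{w_k^2}{\sqrt{\log m}},\frac1\nu\Big),$$

where $C$ is an absolute constant.

The last sum never exceeds $\mathcal R_i^*/\sqrt{\log m}$. Since the inequality holds for every $\boldsymbol\theta_i$, no union bound over experiments is needed, and $n$ may be arbitrarily large.

**Theorem 2.** Assume model (1) and condition (2).

(a) If $\nu\ge\log m$, then, for any dependence across $k$,
$$\max_{i\le n}\ \sup_{\boldsymbol\theta_i\in l_2}\left|\frac{\mathcal R_i(\hat{\boldsymbol\theta}_i)}{\mathcal R_i^*}-1\right|\lesssim\Big(\frac{\log m}n\Big)^{1/2}+m^{-2\alpha}.$$

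(b) Suppose that the effects are independent and $1\le n\le n'$, where $n'\to\infty$ and $n'\lesssim\log m$. There is $c>0$ such that, for any estimators $\tilde{\boldsymbol\theta}_1$, some sequence of arrangements gives
$$\mathbf P\left\{\frac{\mathcal R_1(\tilde{\boldsymbol\theta}_1)}{\mathcal R_1^*}\ge1+c\Big(\frac{\log m}{n'}\Big)^{1-p}\right\}\to1 .$$

If $n\le\kappa\log m$ along a subsequence, part (b) applies along it with $n'=\lceil\kappa\log m\rceil$. Hence expression (3) can be achieved for all arrangements if and only if $n/\log m\to\infty$.

### 2.4. Comparison with recovery from individual sequences

Take $n=1$ in part (b) and let $n'$ diverge arbitrarily slowly. Every rule that uses only the sequence being estimated then exceeds the oracle risk, under some arrangement, by a factor of order at least $(\log m/n')^{2\alpha/(2\alpha+1)}$. This is the counterpart, for random effects and conditional risks, of the logarithmic factor in sparse minimax estimation. Pooling is therefore needed even to reach the order of the oracle risk. This answers the question in section 2.4 of Koudstaal and Yao (2018), whose lower bound covers blockwise Stein rules only.

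## 3. Exact conditional risks and optimality

### 3.1. Matching upper and lower bounds

Discarding co-ordinate $k$ raises the average risk of the oracle by $\phi(\tau_k)$, where $\phi(u)=u^2/(1+u)$. The cost of discarding every co-ordinate with variance at most $u$ is

$$D(u)=\sum_{k:\,\tau_k\le u}\phi(\tau_k).$$

This does not depend on the arrangement. With $t$ as in expression (4), it describes the excess risk of every sequence in the sample.

**Theorem 3.** Assume model (1) with independent effects and condition (2). Let $n\to\infty$ with $n\lesssim m^\gamma$ for some $\gamma<4\alpha$, and fix $\epsilon\in(0,1)$. Almost surely, for all large $m$ and all $i\le n$,

$$(1-\epsilon)\frac{D\{(1-\epsilon)t\}}{\mathcal R}\le\frac{\mathcal R_i(\hat{\boldsymbol\theta}_i)}{\mathcal R_i^*}-1\le(1+\epsilon)\frac{D\{(1+\epsilon)t\}}{\mathcal R}.$$

Both bounds are of order $t^{2-p}/(1+t)$.

No estimator avoids this cost, even if it is non-linear and knows the sorted variances.

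**Theorem 4.** Under the conditions of theorem 3, for any estimators $\tilde{\boldsymbol\theta}_1,\dots,\tilde{\boldsymbol\theta}_n$, some sequence of arrangements gives

$$\mathbf P\left[\max_{i\le n}\frac{\mathcal R_i(\tilde{\boldsymbol\theta}_i)}{\mathcal R_i^*}-1\ge(1-\epsilon)\frac{D\{(1-\epsilon)t\}}{\mathcal R}\right]\to1 .$$

### 3.2. Explicit constants under power decay

**Corollary 1.** Suppose in addition that the variances are arrangements of a fixed positive sequence $\lambda_k^0$ with $k^{2\alpha+1}\lambda^0_k\to c_*>0$. Then

$$\max_{i\le n}\mathcal R_i(\hat{\boldsymbol\theta}_i)/\mathcal R_i^*=1+\{1+o_{a.s.}(1)\}\Psi(t),$$

and theorem 4 holds with lower bound $(1-\epsilon)\Psi(t)$.

The optimal relative excess risk $\Psi(t)$ depends on neither $c_*$ nor $\sigma$. It has three regimes.

(a) If $n/\log m\to0$, it diverges:
$$\Psi(t)\approx\frac{\sin(\pi p)}{\pi(1-p)}\Big\{\frac{2(1-p)\log m}{n}\Big\}^{1-p}.$$

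(b) If $n/\log m\to\kappa\in(0,\infty)$, it tends to $\Psi(t_\kappa)$, where $I(t_\kappa)=2(1-p)/\kappa$.

(c) If $n/\log m\to\infty$, it vanishes:
$$\Psi(t)\approx\frac{\sin(\pi p)}{\pi(2-p)}\Big\{\frac{2p}{n}\log\frac{m^{4\alpha}}n\Big\}^{1-p/2}.$$

For example, the Karhunen–Loève variances of Brownian motion have $\alpha=p=\frac12$, so $\Psi(t)=(2/\pi)(\sqrt t-\arctan\sqrt t)$. If their arrangement is unknown and $n\approx\log m$, the best limiting ratio to the oracle is about 1.31.

### 3.3. Very large samples

At $n\asymp m^{4\alpha}$, the sampling error $n^{-1/2}$ of $S_{ik}$ is comparable with the smallest of $\tau_1,\dots,\tau_m$. For larger samples, truncation at $m$ becomes the main cost.

**Proposition 1.** Assume model (1) with independent effects and condition (2). Let $n/(m^{4\alpha}\log m)\to\infty$ and $\log n\lesssim\log m$, and put $D_\infty=\sum_{k>m}\phi(\tau_k)$. Then

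$$\max_{i\le n}\mathcal R_i(\hat{\boldsymbol\theta}_i)/\mathcal R_i^*=1+\{1+o_{a.s.}(1)\}D_\infty/\mathcal R .$$

For estimators that use only the first $m$ columns of the data, the conclusion of theorem 4 holds with lower bound $(1-\epsilon)D_\infty/\mathcal R$.

## 4. Remaining problems

Theorem 2 decides whether adaptation is possible for every growth rate of $n$. The exact constant remains open for bounded $n$, and in the window $n=m^{4\alpha+o(1)}$ between theorem 3 and proposition 1. We have not treated unknown $\sigma$. For correlated effects the comparison is with the diagonal oracle, as in Koudstaal and Yao (2018), and an oracle that knows the full covariance would be a stronger benchmark.

## 5. Supplementary material: proofs

### 5.1. Proof of lemma 1 and preliminary bounds

Since $I(u)=\int_0^uy(1+y)^{-1}dy$, we have $\phi/2\le I\le\phi$ on $[0,\infty)$, and $aI(u)\le I(au)\le a^2I(u)$ for $a\ge1$. Hence

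$$\frac{2x}\nu\le\phi\{T(x)\}\le\frac{4x}\nu,\qquad T(x)\asymp\sqrt{\frac x\nu}+\frac x\nu,\qquad \sqrt a\,T(x)\le T(ax)\le aT(x).\tag{6}$$

Let $\xi$ have the law of $\chi_\nu^2/\nu$. Chernoff's inequality bounds $\mathbf P(\xi\ge y)$ for $y\ge1$, and $\mathbf P(\xi\le y)$ for $y\le1$, by $\exp\{-\nu(y-1-\log y)/2\}$. Together with $e^{-u}-1+u\ge I(u)$, this proves part (a).

For part (b), write $T=T(x)$. We have $w_k\le I(T)/(2T)\le T/(1+T)$, so $\tau_k\le T$. Since $\log v_k\ge w_k$,

$$I\{(1+T)h_k-1\}=I(T)-(1+T)w_k+\log v_k\ge I(T)-Tw_k .$$

The probability is therefore at most $e^{-x+y}$, where $y=\nu Tw_k/2\le x/2$. This is at most $e^{1-x}$ if $y\le1$, and at most $y^2e^{-x/2}$ otherwise. ∎

We now fix $i$ and omit it from $S_{ik}$, $\hat w_{ik}$, $\hat N_i$ and $\hat L_i$. Put $\xi_k=h_kS_k$, $\hat h_k=1-\hat w_k$ and $T_j=T(j\log m)$. Let $K_k=\{\hat w_k=0\}$ be the event that $k$ is discarded. The weights are independent of experiment $i$, so

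$$\mathcal R_i(\hat{\boldsymbol\theta}_i)=\sum_k(\theta_{ik}^2\,\mathbf E\hat h_k^2+\mathbf E\hat w_k^2).\tag{7}$$

For $\nu\ge20$, the formula $\mathbf E\xi^{-r}=\prod_{j=1}^r\nu/(\nu-2j)$ gives

$$\mathbf E\xi^{-1}\ge1,\qquad\mathbf E\xi^{-2}=1+O(\nu^{-1}),\qquad\mathbf E(\xi^{-1}-1)^4\lesssim\nu^{-2}.\tag{8}$$

Let $k\le m$. Off $K_k$ we have $\hat h_k/h_k=\xi_k^{-1}$. On $K_k$ we have $1\le\hat h_k/h_k=v_k\le(1+T_2)\xi_k^{-1}$, because $\hat L\le2\log m$. Thus

$$|\hat h_k/h_k-1|\le U_k:=|\xi_k^{-1}-1|+T_2\xi_k^{-1},\qquad \mathbf EU_k^4\lesssim T_2^4.\tag{9}$$

Let $G=\{e^{-T_4}\le\xi_k\le1+T_4\text{ for all }k\le m\}$. Lemma 1 gives $\mathbf P(G^c)\le2m^{-3}$. On $G$, for an absolute constant $c_0>0$,

$$\#\{k\le m:v_k>e^{2T_5}\}\le\hat N\le N_0:=\max\big[1,\#\{k\le m:w_k>c_0\min(1,\delta)\}\big].\tag{10}$$

Indeed, on $G$, $v_k>e^{2T_5}$ implies $S_k>e^{T_5}\ge1+T_5$. In the other direction, $S_k>1+T_5$ implies $w_k>(T_5-T_4)/(1+T_5)\gtrsim\min(1,\delta)$ by expression (6).

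Finally put $N(u)=\#\{k:\tau_k>u\}$. Under condition (2), uniformly for $0<u\le\sqrt m$,

$$N(u)\asymp(m/u)^p,\qquad D(u)\asymp(m/u)^p\phi(u),\qquad\sum_kw_k^2\asymp\mathcal R\asymp m^p.\tag{11}$$

The first and last relations follow because $\tau_k\asymp mk^{-1/p}$ after sorting. For the second, $D(u)\le u(1+u)^{-1}\sum_k\min(u,\tau_k)\lesssim(m/u)^p\phi(u)$. Conversely, of the order of $(m/u)^p$ variances lie in $[cu,u]$ for a small constant $c$.

### 5.2. Proofs of theorem 1 and theorem 2, part (a)

Here $\delta\le1$ and $T_2\asymp T_4\asymp\delta$. By expression (9), $\mathbf E\hat h_k^2\le(1+C\delta)^2h_k^2$ for $k\le m$. For $k>m$, $\hat h_k^2=1\le(1+\tau_+)^2h_k^2$. Let $b_k$ be the $k$th minimum in theorem 1. In view of expression (7), it suffices to show that

$$\sum_{k\le m}\mathbf E\hat w_k^2\le\sum_{k\le m}w_k^2+C\Big(\nu^{-1}+\sum_{k\le m}b_k\Big).\tag{12}$$

Set $x=\log(m/N_0)+\sqrt{\log m}$. Then $\sqrt{\log m}\le x\le2\log m\le2\nu$, and $\hat L\ge x$ on $G$.

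If $k\le m$ is not $x$-weak, expression (6) gives $w_k^2\gtrsim x/\nu$, so $b_k\gtrsim1/\nu$. By expression (8),

$$\mathbf E\hat w_k^2\le\mathbf E\{w_k+h_k(1-\xi_k^{-1})\}^2\le w_k^2+C/\nu\le w_k^2+C'b_k.$$

If $k$ is $x$-weak, then $w_k\lesssim\delta$ and $0\le\hat w_k\le w_k+(\xi_k-1)_+$. So $\hat w_k\lesssim\delta$ on $G$, and $\mathbf E\hat w_k^4\lesssim\delta^4$. Lemma 1, part (b), on $G$ and the Cauchy–Schwarz inequality on $G^c$ give

$$\sum_{\rm weak}\mathbf E\hat w_k^2\lesssim\delta^2(me^{-x}+m^{-1/2})+(\log m)^2e^{-x/2}\sum_{\rm weak}w_k^2\lesssim\frac{N_0}\nu+\sum_{\rm weak}\frac{w_k^2}{\log m}.$$

Every index counted in $N_0$ has $b_k\gtrsim1/\nu$, and every weak index has $w_k^2/\log m\lesssim b_k$. This proves inequality (12) and theorem 1.

Now assume condition (2). Then $\tau_+\lesssim m^{-2\alpha}$ and $b_k\le\nu^{-1/2}w_k$. Also $1\lesssim\mathcal R\lesssim\sum_kw_k^2\le\mathcal R_i^*$ for every $\boldsymbol\theta_i$. These give the upper bound in theorem 2, part (a).

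For the lower bound, apply $y^2\ge y_0^2+2y_0(y-y_0)$ and expression (9). For $k\le m$ they give $\mathbf E\hat h_k^2\ge(1-C\delta)h_k^2$ and $\mathbf E\hat w_k^2\ge w_k^2-C\delta w_k$. For $k>m$, $\hat h_k\ge h_k$ and $w_k^2\le\tau_+w_k$. Hence $\mathcal R_i(\hat{\boldsymbol\theta}_i)\ge(1-C\delta)\mathcal R_i^*-(C\delta+\tau_+)\mathcal R$, as required. ∎

### 5.3. Proof of theorem 3

Write $N=N(t)$, $D=D(t)$ and $L=(p/2)\log(m^{4\alpha}/n)$. Then $I(t)=2L/n$ and $L\asymp\log m$. By expression (6), $T(x)\approx t$ whenever $x\approx L$, and $T_2\asymp T_4\asymp T_5\asymp t$. Expressions (6) and (11) also give

$$\begin{gathered}1+t=o(\log m),\qquad\log m\lesssim\nu t^2\lesssim(\log m)^2,\qquad D\asymp N\phi(t)\asymp\frac{N\log m}\nu,\\ (m/\log m)^p\lesssim N\lesssim me^{-L}=(m\sqrt n)^p\lesssim N\log m.\end{gathered}\tag{13}$$

Since $\gamma<4\alpha$, we have $m^{-2\alpha}=o(n^{-1/2})$, and in particular $\tau_+=o(t)$. Constants below may depend on $\epsilon$.

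*Step 1: the threshold.* On $G$, expressions (10) and (11) give $\hat N\lesssim(m\sqrt n)^p=me^{-L}$. Since $T_5=o(\log m)$, we have $t\lesssim e^{2T_5}-1\le tm^{o(1)}$, so they also give $\hat N\ge Nm^{-o(1)}$. By expression (13), there is a non-random $x'\approx L$ such that, for large $m$,

$$x:=L+\tfrac12\sqrt{\log m}\le\hat L\le x'\quad\text{on }G.$$

On $G$ the threshold $T(\hat L)$ thus lies between $t_-=T(x)$ and $t_+=T(x')$, and $t_\pm\approx t$.

*Step 2: the average excess risk.* Put

$$r_k=v_k\mathbf E(\hat h_k-h_k)^2=\phi(\tau_k)\mathbf P(K_k)+h_k\mathbf E\{(\xi_k^{-1}-1)^2;K_k^c\}.$$

We claim that

$$D\{(1-\epsilon)t\}-o(D)\le\sum_kr_k\le D\{(1+\epsilon)t\}+o(D).\tag{14}$$

By expression (9), $G^c$ contributes $O(mt^2m^{-3/2})=o(D)$ to $\sum_{k\le m}r_k$.

Consider next the retained co-ordinates, that is, the second term of $r_k$, on $G$. An index $k\le m$ that is not $x$-weak has $w_k>t_-/\{4(1+t_-)\}$ by expression (6). There are $O\{N(1+t)\}$ such indices and each contributes $O(1/\nu)$. Their total is $o(D)$ by expression (13).

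An $x$-weak index has $\tau_k\le t_-$. If it is retained on $G$, then $1<\xi_k\le1+T_4$. By lemma 1, part (b), and $w_k^2\le\phi(\tau_k)$, the weak indices contribute at most a constant times

$$t^2\{me^{-x}+\nu^2t^2e^{-x/2}D(t_-)\}\lesssim D\{(\log m)^2e^{-\sqrt{\log m}/2}+(\log m)^4e^{-L/2}\}=o(D).$$

It remains to treat the first term of $r_k$. If $\tau_k>(1+\epsilon)t$, then on $K_k\cap G$,
$$\xi_k^{-1}-1\ge\frac{\tau_k-t_+}{1+t_+}\gtrsim\frac{\tau_k}{1+t}.$$
Markov's inequality and expression (8) give $\phi(\tau_k)\mathbf P(K_k\cap G)\lesssim(1+t)^2/(\nu v_k)\le(1+t)/\nu$. There are at most $N$ such indices, so their total is $o(D)$. This proves the upper bound in expression (14).

If $\tau_k\le(1-\epsilon)t$, then $K_k^c\cap G$ implies $\xi_k-1>\epsilon t/\{2(1+t)\}$ for large $m$. Hence $\mathbf P(K_k^c)\lesssim m^{-3}+(1+t)^2/(\nu t^2)\to0$, uniformly over these indices. This proves the lower bound.

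*Step 3: the conditional risks.* Let $g_{ik}=\theta_{ik}/\sqrt{\tau_k}$. Expression (7) and the identity $\tau_ky^2+(1-y)^2=w_k+v_k(y-h_k)^2$ give

$$\mathcal R_i(\hat{\boldsymbol\theta}_i)-\mathcal R_i^*=\sum_kr_k+\sum_ka_k(g_{ik}^2-1),\qquad a_k=w_kh_k\mathbf E\{(\hat h_k/h_k)^2-1\}.\tag{15}$$

For $k>m$, $a_k=w_kh_k(v_k^2-1)\le2\phi(\tau_k)$. For $k\le m$, write
$$(\hat h_k/h_k)^2-1=(\xi_k^{-2}-1)+(v_k^2-1)\mathbf 1_{K_k}-(\xi_k^{-2}-1)\mathbf 1_{K_k}.$$
By expression (8), the Cauchy–Schwarz inequality and $r_k\le\mathbf EU_k^2$,

$$|a_k|\lesssim\nu^{-1}+\phi(\tau_k)\mathbf P(K_k)+w_k\{\mathbf P(K_k)/\nu\}^{1/2}\lesssim\nu^{-1}+r_k\lesssim T_2^2.\tag{16}$$

We use this bound when $\tau_k>t$. When $\tau_k\le t$ we use $|a_k|\lesssim w_kt(1+t)$, which follows from expression (9) for $k\le m$ and from $\phi(\tau_k)=w_k\tau_k$ for $k>m$. Therefore

$$\|a\|^2\lesssim Nt^4+t^2(1+t)^2D\lesssim D^2(1+t)^3/N,$$

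and $\|a\|\log m=o(D)$ by expression (13).

A standard normal $g$ satisfies $\mathbf Ee^{s(g^2-1)}\le e^{2s^2}$ for $|s|\le\frac14$. Consequently

$$\mathbf P\Big\{\Big|\sum_ka_k(g_{ik}^2-1)\Big|>4y\|a\|\Big\}\le3e^{-y}.\tag{17}$$

Take $y=\log n+2\log m$. By a union bound and the Borel–Cantelli lemma, the last sum in expression (15) is $o_{a.s.}(D)$ uniformly in $i$. The same argument applies to $\mathcal R_i^*-\mathcal R=\sum_kw_kh_k(g_{ik}^2-1)$, whose coefficients have norm at most $\sqrt{\mathcal R}$. It gives

$$\max_{i\le n}|\mathcal R_i^*/\mathcal R-1|=o_{a.s.}(1).\tag{18}$$

Since $D\{(1\pm\epsilon)t\}\asymp D\asymp\mathcal R\,t^{2-p}/(1+t)$, the theorem follows from expressions (14), (15) and (18). ∎

### 5.4. Proofs of theorem 4 and theorem 2, part (b)

Draw the arrangement $\omega$ from a prior, and let $\Delta_i=\tilde{\boldsymbol\theta}_i-\boldsymbol\theta_i^o$, where the oracle knows $\omega$. A bound on the average risk would not suffice, since it could be caused by rare values of $\boldsymbol\theta_i$. The next lemma passes from $\Delta_i$ to conditional risks.

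**Lemma 2.** Assume independent effects given $\omega$, and suppose that $\max_i\mathbf P(\|\Delta_i\|^2\le H)\to0$ for some non-random $H=H_m>0$. Fix $\eta\in(0,\frac12)$ and let $A_i=\{\mathcal R_i(\tilde{\boldsymbol\theta}_i)-\mathcal R_i^*\le(1-2\eta)H\}$, the risks being computed given $\omega$.

(a) If $H\to\infty$, then $\mathbf P(A_1\mid\omega)\to0$ for some sequence of arrangements.

(b) If $n\min(1,H)\to\infty$, then $\mathbf P(\bigcap_iA_i\mid\omega)\to0$ for some sequence of arrangements.

*Proof.* Given $\omega$ and all the data $Y$, the vector $e_i=\boldsymbol\theta_i^o-\boldsymbol\theta_i$ has independent centred normal co-ordinates with variances at most 1. Let $q=\mathbf P(A_i\mid\omega,Y)$. The Cauchy–Schwarz inequality for covariances gives

$$2\big|\mathbf E(\mathbf 1_{A_i}\langle\Delta_i,e_i\rangle\mid\omega,Y)\big|\le2\|\Delta_i\|\sqrt{q(1-q)}\le\eta q\|\Delta_i\|^2+(1-q)/\eta .$$

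The event $A_i$ is determined by $(\omega,\boldsymbol\theta_i)$, and its definition makes the loss integrable on it. Expanding $\|\Delta_i+e_i\|^2-\|e_i\|^2$, we obtain

$$\begin{aligned}(1-2\eta)H\,\mathbf P(A_i)&\ge\mathbf E\{\mathcal R_i(\tilde{\boldsymbol\theta}_i)-\mathcal R_i^*;A_i\}\\&\ge(1-\eta)\mathbf E(\|\Delta_i\|^2;A_i)-\mathbf P(A_i^c)/\eta\\&\ge(1-\eta)H\{\mathbf P(A_i)-o(1)\}-\mathbf P(A_i^c)/\eta .\end{aligned}$$

Thus $\eta\mathbf P(A_i)\le o(1)+\mathbf P(A_i^c)/(\eta H)$, uniformly in $i$. This proves part (a).

It also shows that $\mathbf P(A_i^c)\gtrsim\min(1,H)$. Hence some arrangement has $\sum_i\mathbf P(A_i^c\mid\omega)\gtrsim n\min(1,H)$. Given $\omega$ the events $A_i$ are independent, so $\mathbf P(\bigcap_iA_i\mid\omega)\le\exp\{-\sum_i\mathbf P(A_i^c\mid\omega)\}$. This proves part (b). ∎

The prior below hides one signal in each of many blocks. This is a standard device in sparse problems; see Johnstone (2015) and Butucea *et al.* (2023). The change of measure is the usual strong converse argument of information theory.

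**Lemma 3.** Under the conditions of theorem 3, put $D_-=D\{(1-\epsilon)t\}$. There is a prior on arrangements under which $\mathbf P\{\|\Delta_i\|^2\le(1-\epsilon)D_-\}\to0$, uniformly over $i$ and over estimators.

*Proof.* In this proof $\tau_k$, $v_k$ and $w_k$ refer to the decreasing arrangement.

*Step 1: the prior.* By expression (11), $D(\zeta t)\lesssim\zeta^{1-p}D$ uniformly for $\zeta\in(0,1)$. Fix $\zeta$ such that $D(\zeta t)\le\epsilon D_-/4$. Let $B=\{b:\zeta t<\tau_b\le(1-\epsilon)t\}$ and $s=|B|$. Then

$$\sum_{b\in B}\phi(\tau_b)\ge(1-\epsilon/4)D_-,\qquad s\asymp N,\qquad s\phi(t)\asymp D_-\asymp D.\tag{19}$$

For $j>m/2$ we have $\tau_j\lesssim m^{-2\alpha}=o(n^{-1/2})$. Hence $B\subset[1,m/2]$ for large $m$. Choose disjoint sets $V_b$, $b\in B$, of integers in $(m/2,m]$, each of size $M=\lfloor m/(2s)\rfloor$. By expression (13), $M\gtrsim e^L$. Draw $J_b$ uniformly from $V_b$, independently over $b$, and exchange the variances at positions $b$ and $J_b$.

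*Step 2: short lists miss the signals.* Fix $b$ and condition on the other $J_{b'}$. Let $\mathbf P_j$ be the law of the data when $J_b=j$. Let $\mathbf Q$ be the law in which column $b$ has no signal, the columns $k\in V_b$ keep their variances $\tau_k$, and all other columns are as under $\mathbf P_j$. Then $\mathbf Q$ does not depend on $j$, and it differs from $\mathbf P_j$ only in columns $j$ and $b$. Under $\mathbf P_j$,

$$\Lambda_j:=\log\frac{d\mathbf P_j}{d\mathbf Q}=\frac12\sum_{r=1}^2\{u_rX_r-n\log(1+u_r)\}.$$

Here $X_1$ and $X_2$ are independent $\chi^2_n$ variables, $u_1=v_b/v_j-1\in[0,(1-\epsilon)t]$ and $u_2=\tau_j$.

The mean of $\Lambda_j$ is $n\{I(u_1)+I(u_2)\}/2\le(1-\epsilon)L+o(1)$. Its variance is $O(nt^2)=O\{(1+t)L\}=o(L^2)$. Therefore every data-dependent set $F_b\subset V_b$ with $|F_b|\le\log m$ satisfies

$$\frac1M\sum_{j\in V_b}\mathbf P_j(j\in F_b)\le\max_j\mathbf P_j\{\Lambda_j>(1-\epsilon/2)L\}+\frac{e^{(1-\epsilon/2)L}\log m}{M}\to0,$$

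uniformly in $b$, $F_b$ and the conditioning.

Now let $F$ be any data-dependent set with $|F|\le C_1s$, for a constant $C_1$. At most $C_1s/\log m$ blocks contain more than $\log m$ points of $F$. Apply the last bound with $F_b=F\cap V_b$ if this set has at most $\log m$ points, and with $F_b=\emptyset$ otherwise. We obtain

$$\mathbf E\,\#\{b:J_b\in F\}=o(s).\tag{20}$$

*Step 3: an accurate estimator would give a short list.* Fix $\beta>0$. For $k\in\bigcup_bV_b$, put $d_k=\tilde\theta_{ik}-w_kY_{ik}$, and let $F_0$ be the set of these $k$ with $d_k^2>\beta^2\phi(t)$. This set is a function of the data.

If $k$ is not one of the $J_b$, then $\Delta_{ik}=d_k$. So on the event $E=\{\|\Delta_i\|^2\le D\}$,
$$|F_0|\le s+D/\{\beta^2\phi(t)\}\le C_1s$$
for a constant $C_1$ depending on $\beta$. Let $F=F_0$ if $|F_0|\le C_1s$, and $F=\emptyset$ otherwise.

At $k=J_b$ we have $\Delta_{ik}=d_k-x_b$, where

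$$x_b=(w_b-w_{J_b})Y_{iJ_b}=(1-w_{J_b}/w_b)\sqrt{\phi(\tau_b)}\,g_b .$$

The $g_b$ are independent $N(0,1)$, and $w_{J_b}/w_b\to0$ uniformly. Chebyshev's inequality and expression (19) give $\sum_bx_b^2\ge\{1-\epsilon/4-o_P(1)\}D_-$. By expression (20),

$$\sum_{b:J_b\in F}x_b^2\le\phi(t)\Big(\#\{b:J_b\in F\}\sum_bg_b^4\Big)^{1/2}=o_P(D_-).$$

On $E$, the triangle inequality over the co-ordinates $J_b\notin F$ now yields

$$\|\Delta_i\|\ge\{\sqrt{1-\epsilon/4}-o_P(1)\}\sqrt{D_-}-\beta\sqrt{s\phi(t)}.$$

By expression (19), for a sufficiently small fixed $\beta$ the right-hand side exceeds $\{(1-\epsilon)D_-\}^{1/2}$ with probability tending to 1. Off $E$ we have $\|\Delta_i\|^2>D\ge D_-$. None of the bounds depends on $i$ or on the estimator. ∎

To prove theorem 4, put $\eta=\epsilon/4$ and $H=(1-\eta)D\{(1-\eta)t\}$. Lemma 3, with $\eta$ in place of $\epsilon$, verifies the hypothesis of lemma 2. Moreover $n\to\infty$ and $nH\asymp N\log m\to\infty$. By lemma 2, part (b), under some arrangements and with probability tending to 1, some $i$ has excess risk above $(1-3\eta)D\{(1-\eta)t\}$. Expression (18) completes the proof.

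For theorem 2, part (b), regard $\tilde{\boldsymbol\theta}_1$ as an estimator in the model with $n'$ experiments that ignores the additional ones. Its conditional risk is unchanged. In that model $t\asymp\log m/n'\gtrsim1$, so
$$H=\tfrac12D(t/2)\asymp\mathcal R\,(\log m/n')^{1-p}\to\infty.$$
The claim follows from lemma 3 with $\epsilon=\frac12$, lemma 2, part (a), with $\eta=\frac14$, and expression (18). ∎

### 5.5. Proofs of corollary 1 and proposition 1

For the corollary, put $d=(c_*m/\sigma^2)^p$. Then $N(y)\approx d\,y^{-p}$ uniformly for $0<y\le\sqrt m$, and $N(y)\lesssim d\,y^{-p}$ for all $y>0$. By dominated convergence,

$$\mathcal R=\int_0^\infty\frac{N(y)}{(1+y)^2}\,\mathrm dy\approx d\,\frac{\pi p}{\sin(\pi p)}.$$

Also $\int_0^u\phi'(y)y^{-p}\,\mathrm dy\lesssim\phi(u)u^{-p}$. Hence, uniformly for $0<u\le\sqrt m$,

$$D(u)=\int_0^u\phi'(y)\{N(y)-N(u)\}\,\mathrm dy\approx d\,p\int_0^u\phi(y)y^{-p-1}\,\mathrm dy .$$

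Thus $D(u)/\mathcal R\approx\Psi(u)$. Since $\Psi(u)\le\Psi(au)\le a^2\Psi(u)$ for $a\ge1$, the corollary follows from theorems 3 and 4 on letting $\epsilon\downarrow0$.

For the proposition, $D_\infty\asymp m^{1-4\alpha}$ and $T_2^2\asymp\log m/n=o(m^{-4\alpha})$. Expressions (15)–(18) do not use $\gamma<4\alpha$. By expression (16), $r_k+|a_k|=o(m^{-4\alpha})$ uniformly for $k\le m$. For $k>m$, $r_k=\phi(\tau_k)$ and $|a_k|\le2\phi(\tau_k)$. Hence $\sum_kr_k\approx D_\infty$ and $\|a\|\lesssim m^{1/2-4\alpha}$. The first assertion follows from expressions (15), (17) and (18).

Now let $\tilde{\boldsymbol\theta}_i$ depend only on the first $m$ columns, and condition on these. A non-central $\chi^2$ variable is stochastically larger than a central one. So $\|\Delta_i\|^2$ is stochastically at least $\sum_{k>m}\phi(\tau_k)g_k^2$, with the $g_k$ independent $N(0,1)$. This sum is $\{1+o_P(1)\}D_\infty$ by Chebyshev's inequality. Apply lemma 2, part (b), with a fixed arrangement, $\eta=\epsilon/4$ and $H=(1-\eta)D_\infty$, noting that $nH\to\infty$. Expression (18) completes the proof. ∎

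## References

Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006) Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.*, **34**, 584–653.

Balasubramanian, K., Yu, K. and Zhang, T. (2013) High-dimensional joint sparsity random effects model for multi-task learning. arXiv:1309.6814.

Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023) Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.*, **51**, 312–333.

Donoho, D. L. and Johnstone, I. M. (1994) Minimax risk over $l_p$-balls for $l_q$-error. *Probab. Theory Reltd Flds*, **99**, 277–303.

Horiguchi, A., Ma, L. and Szabó, B. T. (2023) Sampling depth trade-off in function estimation under a two-level design. arXiv:2310.02968.

Johnstone, I. M. (2015) *Gaussian Estimation: Sequence and Multiresolution Models*. Manuscript, Stanford University.

Kolar, M., Lafferty, J. and Wasserman, L. (2011) Union support recovery in multi-task learning. *J. Mach. Learn. Res.*, **12**, 2415–2435.

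Koudstaal, M. and Yao, F. (2018) From multiple Gaussian sequences to functional data and beyond: a Stein estimation approach. *J. R. Statist. Soc.* B, **80**, 319–342.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011) Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, **39**, 2164–2204.
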